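# The worst-case efficiency of three-point designs for the Mitscherlich non-linear regression function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heidari et al. optimized designs with three stimuli for the Mitscherlich function and responses in the exponential family. We determine how much can be gained with more stimuli. For known dispersion and any positive continuous variance function, the best three-point design has a local D-efficiency of at least $(9/16)^{1/3}\approx82.5\%$ among all approximate designs. The bound holds for all three-parameter models whose gradient is a continuous weak Chebyshev system. It is sharp for the Mitscherlich function, even under the link conditions of Heidari et al. When the dispersion is estimated too, we give Tweedie models in which every three-point design has arbitrarily small efficiency.

## 1 Introduction

Calibration, assay and dose-response studies often describe the mean response at a stimulus $x$ by a curve with three parameters. Examples are the Michaelis-Menten curve $\beta_1+\beta_2x/(\beta_3+x)$ and the Mitscherlich function $\beta_1+\beta_2x^{\beta_3}$. Three different stimuli are needed to estimate such a curve, and it is convenient to search for a design among those that use exactly three.

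For normal responses with constant variance, D-optimal designs for the Mitscherlich function were given in [3, 4, 8]. Nothing is lost by using three stimuli in that setting, and general conditions for this phenomenon were developed in [5, 15].

Heidari, Manju, IJzerman-Boon and van den Heuvel [9] moved to responses in the exponential family. Under three conditions on the canonical link, they showed that a best three-point design uses both ends of the stimulus range, and they derived an equation for the middle stimulus. They left two questions open. The first is what happens with more than three stimuli. The second is whether the information about the dispersion can depend on the regression parameters, which their analysis excludes by assumption.

The best bound that we know for the first question comes from convex geometry. A theorem of Aliev [1] implies that three stimuli give an efficiency of at least $2^{-1/3}\approx79.4\%$ in any regression model with three parameters. We show that, for known dispersion, the exact worst case for the Mitscherlich function is $(9/16)^{1/3}$. The second question has a positive answer, and we show that three-point designs then have no efficiency guarantee for the four parameters together.

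Section 2 gives the model and the criteria. Section 3 states the results and describes the examples. Section 4 compares them with earlier work, and Section 5 discusses their limits. The proofs are in the appendices.

## 2 Statistical model

The responses are independent, with density $\exp\{[y\theta-b(\theta)]/a(\phi)+c(y,\phi)\}$ and mean
$$\mu(x)=\beta_1+\beta_2x^{\beta_3},\qquad 0\le L\le x\le U<\infty,$$
where $L<U$, $\beta_1\ge0$ and $\beta_2,\beta_3>0$. The canonical link is $g=(b')^{-1}$ and the variance is $a(\phi)/g'(\mu)$. We assume that $g'(\mu(x))$ is positive and continuous on $[L,U]$. The link conditions of [9] are
$$g'(\mu)\ge0,\qquad g''(\mu)\le0,\qquad \mu g''(\mu)+2g'(\mu)\ge0.\tag{1}$$
They say that the standard deviation is non-decreasing in the mean and the coefficient of variation is non-increasing.

### 2.1 Fisher information

A design $\xi$ assigns proportions $w_1,\dots,w_m$, with sum one, to stimuli $x_1<\dots<x_m$. Up to the factor $1/a(\phi)$, its information matrix for $\boldsymbol\beta$ is
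$$M(\xi)=\sum_{i=1}^m w_iv(x_i)v(x_i)^T,\qquad v(x)=\sqrt{g'(\mu(x))}\,\bigl(1,\;x^{\beta_3},\;\beta_2x^{\beta_3}\log x\bigr)^T,\tag{2}$$
with $0\log0=0$. Since $z\log z$ is convex, $v$ is a *weak Chebyshev system*:
$$\det\bigl(v(x_1),v(x_2),v(x_3)\bigr)\ge0\quad\text{whenever }x_1<x_2<x_3.\tag{3}$$

Let $j(x)$ be the information about $\log\phi$ in one observation at $x$. The scores for $\boldsymbol\beta$ and $\phi$ are orthogonal [9]. The determinant of the information matrix for all four parameters is therefore proportional to
$$D(\xi)=|M(\xi)|\sum_{i=1}^m w_ij(x_i).$$

### 2.2 D-efficiency

All criteria are local, so the parameter values are fixed. For known and unknown dispersion, respectively, the D-efficiencies are
$$\mathrm{eff}_{\beta}(\xi)=\left(\frac{|M(\xi)|}{\sup_\eta|M(\eta)|}\right)^{1/3},\qquad \mathrm{eff}_{\beta,\phi}(\xi)=\left(\frac{D(\xi)}{\sup_\eta D(\eta)}\right)^{1/4}.$$
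The suprema run over designs with any number of stimuli. We write $\xi_3$ for a three-point design that maximizes $|M|$. Its weights are equal. Under (1), Theorems 1 and 2 of [9] show that its outer stimuli can be taken equal to $L$ and $U$.

## 3 Efficiency of three-point designs

The first theorem needs none of the shape restrictions in (1).

**Theorem 1.** *Let $v:[L,U]\to\mathbb R^3$ be any continuous function that spans $\mathbb R^3$ and satisfies (3), for instance the function in (2). Then*
$$\mathrm{eff}_\beta(\xi_3)\ge(9/16)^{1/3}=0.8254\ldots$$

*Proof.* See Appendix A. ∎

Apart from rounding, $\xi_3$ thus needs at most 21.2% more observations to match any other design. Conditions (1) do not improve this guarantee.

**Theorem 2.** *Let $\varepsilon>0$, $\beta_2=\beta_3=1$ and $[L,U]=[0,1]$. There are a value $\beta_1>0$ and an exponential family with known dispersion, satisfying (1) for all $\mu>0$, such that every three-point design has*
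$$\mathrm{eff}_\beta\le(9/16)^{1/3}+\varepsilon,$$
*and every four-point design has $\mathrm{eff}_\beta\le(243/256)^{1/3}+\varepsilon$.*

*Proof.* See Appendix B. ∎

For small $\varepsilon$, a D-optimal design in this model needs at least five stimuli.

If $j$ is constant, as assumed in [9], then $D$ and $|M|$ order designs in the same way. The next theorem shows that this assumption is essential. It concerns the Tweedie families with variance $\phi\mu^p$ and $1<p<2$, all of which satisfy (1).

**Theorem 3.** *In every Tweedie family with $1<p<2$, the information about $\phi$ depends on the mean. For every $\varepsilon>0$ there are $p\in(1,2)$, $\phi>0$ and $U>1$ such that, at $\boldsymbol\beta=(0,1,1)$ on $[1/U,U]$, every three-point design has $\mathrm{eff}_{\beta,\phi}<\varepsilon$.*

*Proof.* See Appendix C. ∎

One extra stimulus restores a guarantee.

**Corollary 1.** *In the setting of Theorem 1, suppose that $j$ attains a finite positive maximum at $x^*$. Give weight $1/4$ to $x^*$ and to each stimulus of $\xi_3$. This design has $\mathrm{eff}_{\beta,\phi}\ge(243/4096)^{1/4}>0.49$.*

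*Proof.* Its criterion is at least $\frac14j(x^*)(\frac34)^3|M(\xi_3)|$. By Theorem 1, no design exceeds $\frac{16}9j(x^*)|M(\xi_3)|$. ∎

### 3.1 Examples

**A worst-case family.** For $T>2$, put $A=Te^{-T}$ and
$$s(y)=\max\{A,\,-y\log y,\,y\},\qquad y\ge0.\tag{4}$$
The three expressions apply on $[0,e^{-T}]$, $[e^{-T},e^{-1}]$ and $[e^{-1},\infty)$, respectively. Appendix B constructs exponential families that satisfy (1) exactly and whose standard deviation is, in the limit, proportional to $s(\mu)$. As $\beta_1\downarrow0$, a linear change of parameters turns (2) into
$$v_T(x)=\bigl(A(1-x),\;-x\log x,\;x\bigr)^T/s(x).\tag{5}$$

All middle stimuli in $[e^{-T},e^{-1}]$ are now equally good: together with $0$ and $1$, each gives $|M|=1/27$. They carry different information, however, and the design in Table 1 uses three of them. Its information matrix tends to
$$\frac19\begin{pmatrix}4&2&0\\2&5&2\\0&2&4\end{pmatrix},\qquad\text{with determinant }\frac{16}{243}=\frac{16}9\cdot\frac1{27}.$$

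*Table 1: A five-point design for the worst-case family.*

| Stimulus | $0$ | $e^{-T}$ | $e^{-T/2}$ | $e^{-1}$ | $1$ |
|---|---|---|---|---|---|
| Weight | 2/9 | 2/9 | 1/9 | 2/9 | 2/9 |
| $v_T$ as $T\to\infty$ | $(1,0,0)$ | $(1,1,0)$ | $(0,1,0)$ | $(0,1,1)$ | $(0,0,1)$ |

**Tweedie distribution.** This response is a Poisson sum of gamma jumps [10]. For $p$ close to one the jumps are nearly constant, so a response with only a few jumps reveals their size, and hence $\phi$, very precisely. At very small means there is usually no jump. At very large means the jumps cannot be distinguished. On a wide range, estimation of $\boldsymbol\beta$ calls for one very small and two very large stimuli, which leaves none for the region that is most informative about $\phi$.

## 4 Relations to Earlier Work and Extensions

### 4.1 Existing efficiency bounds

For a D-optimal design, the vectors $u_i=(3M)^{-1/2}v(x_i)$ have length one, and $\sum3w_iu_iu_i^T$ is the identity matrix. Equal weights on three of its stimuli give efficiency $|\det(u_i,u_j,u_k)|^{2/3}$. Bounding the largest such determinant is the Dvoretzky-Rogers selection problem.

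The bound of Pełczyński and Szarek [12] gives efficiency $(2/5)^{1/3}\approx73.7\%$. Aliev [1] proved that some determinant is at least $1/\sqrt2$ in absolute value, as conjectured in [7]. This is sharp for unrestricted vectors, because of the six positive roots of the root system $A_3$. Theorem 1 raises $1/\sqrt2$ to $3/4$ under (3).

The limits in Table 1 are five of those six roots, and we claim no novelty for this configuration. Theorem 2 shows that the model of [9] approaches it.

Our proof uses Skandera's inequalities [13] and the description of largest minors by sorted sets due to Farber and Postnikov [6]. Perturbing a maximizer along convex paths is also the method of [1], where the equations of Step 6 below occur as well.

### 4.2 Other means and variances

The transformations of the Mitscherlich function in [9], and its heteroscedastic normal model with known scale, only change the scalar factor in (2). Theorem 1 covers them whenever that factor is positive and continuous. It also covers binomial responses with means anywhere in $(0,N)$, and inverse Gaussian responses, although (1) can fail for these.

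For the Michaelis-Menten curve with $\beta_2,\beta_3>0$, the gradient spans $1,z,z^2$, where $z=x/(\beta_3+x)$. Theorem 1 therefore applies to that curve too.

### 4.3 Unknown dispersion

In [9], constancy of $j$ is derived from a special form of the density. That form is known to be exceptional among continuous dispersion models [2, 10], so the first sentence of Theorem 3 is to be expected. The new point is that the resulting loss is unbounded, however the three stimuli and their weights are chosen.

## 5 Summary and Discussion

For known dispersion, additional stimuli can raise the determinant obtained in [9] by a factor of at most $16/9$. No smaller factor is valid under the conditions of that paper. For joint estimation of the mean and dispersion parameters, three stimuli can be arbitrarily inefficient, while four retain a fixed fraction of the optimum.

Both examples involve means over many orders of magnitude, and the family in Theorem 2 was constructed for the purpose. They show what follows from conditions (1), and do not predict the loss in a typical experiment. We have not determined the sharp constant for Chebyshev systems with more than three parameters, and we do not claim that Corollary 1 is sharp.

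## Appendix A: Proof of Theorem 1

Notation introduced in an appendix is local to it. For $v_1,\dots,v_m\in\mathbb R^3$ and a triple $I=ijk$ with $i<j<k$, write
$$\Delta_I=\det(v_i,v_j,v_k),\qquad w_I=w_iw_jw_k.$$
Let $1_I\in\mathbb R^m$ be the incidence vector of $I$. For $\tau\in\mathbb R^m$, we call $\tau(I)=\sum_{i\in I}\tau_i$ an *additive* function.

A configuration is *feasible* if $0\le\Delta_I\le1$ for all $I$. Rotating the labels cyclically preserves feasibility. By the Cauchy-Binet formula,
$$F:=\Bigl|\sum_iw_iv_iv_i^T\Bigr|=\sum_Iw_I\Delta_I^2.$$
Scale $v$ so that the largest determinant in (3) is one. Then $|M(\xi_3)|=1/27$, and it suffices to prove $F\le16/243$ for all feasible configurations and all probability vectors $w$.

### Step 1: A smallest counterexample

Suppose $\sum t_iv_iv_i^T=0$ with $t\ne0$. Choose the sign so that $\sum t_i\ge0$, and subtract a non-negative multiple of $t$ from $w$ until a weight vanishes. The matrix is unchanged and the total weight does not increase. After normalization, $F$ has not decreased.

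Six vectors therefore suffice. The feasible vectors of minors form a compact set, so $F$ attains its maximum. Suppose that this maximum exceeds $16/243$, and take a maximizer with the smallest $m$. Then all $w_i>0$ and the matrices $v_iv_i^T$ are linearly independent. At most four weights give $\sum w_I\le1/16<16/243$, so $m\in\{5,6\}$.

Optimality of the weights gives $\partial F/\partial w_i=3F$. This derivative is the two-dimensional analogue of $F$, with minors $\det(v_i,v_j,v_k)$ and total weight $1-w_i$. In two dimensions the reduction above leaves three vectors, so the derivative is at most $(1-w_i)^2/3$. Hence $(1-w_i)^2>16/27>9/16$, and
$$w_i<1/4\quad\text{for all }i.\tag{6}$$

Independence of the $v_iv_i^T$ means that no two vectors are parallel and no four are coplanar. For $m=6$ the vectors also do not lie in a union of two planes, since a non-zero quadratic form would vanish on all six.

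Let $\mathcal Z=\{I:\Delta_I=0\}$. Every triple in $\mathcal Z$ is cyclically consecutive. Otherwise a rotation gives $i<p<j<q<k$ with $\Delta_{ijk}=0$, and the Plücker relation
$$\Delta_{ipq}\Delta_{ijk}=\Delta_{ipj}\Delta_{iqk}+\Delta_{ipk}\Delta_{ijq}$$
has left side zero and right side positive.

In particular, $124$, $134$ and their rotations lie outside $\mathcal Z$. An additive function that is constant outside $\mathcal Z$ thus has all $\tau_i$ equal.

For $m=6$, two triples of $\mathcal Z$ share exactly one index. If $|\mathcal Z|\ge2$, we may therefore rotate so that
$$\{123,345\}\subseteq\mathcal Z\subseteq\{123,345,156\}.\tag{7}$$

### Step 2: The largest minors

Define a probability distribution on triples by $P(I)=w_I\Delta_I^2/F$, with inclusion probabilities $c_i=P(i\in I)\in(0,1)$. We claim that there is a set $\mathcal S$ of $m$ triples, all with minor one, with the following properties.

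- **(a)** The vectors $1_I$, $I\in\mathcal S$, form a basis of $\mathbb R^m$. Some probability distribution $\lambda$ on $\mathcal S$ has inclusion probabilities $c_i$.
- **(b)** For every $i$, two triples of $\mathcal S$ differ only by exchanging $i$ and $i+1$ (modulo $m$).
- **(c)** Any configuration whose minors are non-negative, and equal to one on $\mathcal S$, is feasible.

Let $\mathcal M=\{I:\Delta_I=1\}$. Scaling $v_i$ by $e^{t\tau_i}$ multiplies $F$ by $\mathbb E_Pe^{2t\tau(I)}$. If some $\tau\ne0$ vanished on $\mathcal M$, this scaling would be feasible for small $|t|$ and $F$ would be strictly convex in $t$, contradicting maximality. So the $1_I$, $I\in\mathcal M$, span $\mathbb R^m$.

If $\tau(I)\le0$ on $\mathcal M$, the scaling is feasible for small $t>0$, which forces $\tau\cdot c\le0$. By separation, $c$ lies in the cone of these incidence vectors. Since $\sum c_i=3$, it lies in their convex hull.

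We use the sorting inequality ([13]; see [6, Section 6]). If the multiset $I\cup J$ is $i_1\le\dots\le i_6$ and all minors are positive, then
$$\Delta_I\Delta_J\le\Delta_{i_1i_3i_5}\Delta_{i_2i_4i_6}.$$
It extends to non-negative minors by continuity, after right multiplication by a totally positive matrix close to the identity.

For $z\in[0,1]^m$ with sum three, divide $[0,3)$ into consecutive intervals of lengths $z_i$. Let $I(t)$ index the intervals that contain $t$, $t+1$ and $t+2$. Let $\lambda_z$ be the law of $I(t)$ for $t$ uniform on $[0,1)$. This is systematic sampling [11]. Every rational distribution $\pi$ with inclusion probabilities $z$ satisfies
$$\prod_I\Delta_I^{\pi(I)}\le\prod_I\Delta_I^{\lambda_z(I)}.\tag{8}$$

To see this, represent $\pi$ by a list of triples and sort pairs repeatedly. Sorting makes $|I\cap K|$ and $|J\cap K|$ differ by at most one for every interval of indices $K$, and it changes only pairs that lack this property. The sum of $|I\cap K|^2$ over the list and all $K$ therefore decreases at each change. The final list is pairwise interlacing, so it represents $\lambda_z$.

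Call $z$ generic if its $m$ partial sums are distinct modulo one. As $t$ goes once around the circle, $I(t)$ then changes $m$ times, replacing each $i$ by $i+1$ once. Its $m$ values satisfy (b), and hence their incidence vectors form a basis. These values do not change under small changes of $z$.

Choose generic rational convex combinations $z_n\to c$ of the $1_I$, $I\in\mathcal M$. Along a subsequence, the $\lambda_{z_n}$ have a common support $\mathcal S$. By (8), $\mathcal S\subseteq\mathcal M$, and taking the limit gives (a).

For (c), apply (8) to $(1-\delta)\lambda_{z_n}$ plus a small rational mass $\delta$ at any triple $J$. The distribution on the right is still supported on $\mathcal S$, so $\Delta_J^\delta\le1$.

### Step 3: Few vanishing minors

We exclude the cases $m=5$, $\mathcal Z=\emptyset$ and $m=6$, $|\mathcal Z|\le1$ by a second-order argument.

Let $W$ have columns $\sqrt{w_i}\,M^{-1/2}v_i$, where $M=\sum w_iv_iv_i^T$. Its rows are orthonormal and its minors are $\sqrt{P(I)}$. For a $3\times m$ matrix $X$ with $XW^T=0$, let $\ell_I(X)$ be the derivative of minor $I$ at $W$ in direction $X$. Complete $W$ to an orthogonal matrix and apply Cauchy-Binet. This shows that $\ell$ is an isometry for the Frobenius norm, with image orthogonal to $\sqrt P$.

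If $J\in\mathcal Z$, the corresponding submatrix of $W$ has an adjugate of rank one. Hence $\ell_J(pq^T)=(p\cdot p_0)(q\cdot q_0)$ for non-zero vectors $p_0\in\mathbb R^3$ and $q_0\in\ker W$. In both cases, the space of those $X$ for which $\ell$ vanishes on $\mathcal Z$ thus has an orthonormal basis of
$$N=3(m-3)-|\mathcal Z|$$
matrices of rank one.

They yield functions $\gamma_k(I)=\ell_I(X_k)/\sqrt{P(I)}$ outside $\mathcal Z$, for $k=1,\dots,N$. These are orthonormal and have mean zero under $P$. Let $\Gamma$ be their span.

Put $K=W^TW$. The direction $X=W\operatorname{diag}(\tau)(\mathrm{Id}-K)$ yields the function $\tau(I)-\tau\cdot c$. Thus $\Gamma$ contains the $(m-1)$-dimensional space $\mathcal A$ of centered additive functions. The isometry also gives
$$\mathsf{VAR}_P\,\tau(I)=\sum_{i<j}K_{ij}^2(\tau_i-\tau_j)^2\le2\sum_ic_i(1-c_i)\tau_i^2.\tag{9}$$
Here $\sum_{j\ne i}K_{ij}^2=c_i(1-c_i)$, by the first equality applied to a coordinate vector.

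For a function $f$, let $\hat f$ be the additive function that equals $f$ on $\mathcal S$. By (a), $\mathbb E_P\hat f=\mathbb E_\lambda f$.

Moving in the rank-one direction $X_k$ keeps the zero minors zero and multiplies each other minor by exactly $1+t\gamma_k(I)$. Rescale the vectors so that the minors on $\mathcal S$ return to one. By (c), the result is feasible for small $|t|$. It multiplies $F$ by $\mathbb E_P\exp\{2(f_t-\hat f_t)\}$, where $f_t=\log(1+t\gamma_k)$. Maximality requires the coefficient of $t^2$ to be non-positive:
$$2\,\mathbb E_P(\gamma_k-\hat\gamma_k)^2-1+\mathbb E_\lambda\gamma_k^2\le0.\tag{10}$$

We sum over $k$. The first expectation is at least the squared distance from $\gamma_k$ to $\mathcal A$, and these squared distances sum to $N-m+1$.

For the last term, put $\eta_i(I)=(1_{\{i\in I\}}-c_i)/\sqrt{c_i(1-c_i)}$. By (9), the operator $\sum\eta_i\otimes\eta_i$ on $\Gamma\subset L^2(P)$ has norm at most two. Also $\mathbb E_\lambda\eta_i^2=1$, by (a). Since $f\mapsto\mathbb E_\lambda f^2$ is a non-negative quadratic form,
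$$m=\sum_i\mathbb E_\lambda\eta_i^2\le2\sum_k\mathbb E_\lambda\gamma_k^2.$$
The left sides of (10) therefore sum to at least $N+2-3m/2$. This is positive for $m=5$, $N=6$ and for $m=6$, $N\ge8$, a contradiction.

### Step 4: Five vectors with a vanishing minor

Rotate so that $\Delta_{123}=0$. Then $v_2=xv_1+av_3$ with $x,a>0$. Replacing index 1 by 2 multiplies any positive minor by at least $x$, and replacing 3 by 2 multiplies it by at least $a$. By (b), $x,a\le1$. Thus $\Delta_{234},\Delta_{235}\le x$ and $\Delta_{124},\Delta_{125}\le a$.

We have $x\Delta_{145}+a\Delta_{345}=\Delta_{245}\le1$. Since $p^2+q^2\le1+pq$ on $[0,1]^2$,
$$(1-x^2)+(1-a^2)+(1-\Delta_{145}^2)+(1-\Delta_{345}^2)\ge1.$$
Consequently,
$$F\le\sum_Iw_I-w_{123}-\min\{w_{234}+w_{235},\;w_{124}+w_{125},\;w_{145},\;w_{345}\}.$$

The first two choices amount to merging two weights, and give at most $1/16$. The last two are symmetric. For the last, put $S=w_1+w_2$, $S'=w_4+w_5$ and $t=(S+S')/2$. The bound is then
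$$w_3SS'+w_1w_2S'+w_4w_5S\le SS'(w_3+t/2)\le t^2(1-3t/2)\le16/243,$$
again a contradiction.

### Step 5: Six vectors with at least two vanishing minors

By (7), we can write
$$v_2=xv_1+av_3,\qquad v_4=bv_3+yv_5,\qquad v_6=rv_1-hv_3+sv_5,$$
with $x,y,a,b,r,s>0$ and $h\ge0$. Apart from $135$, $123$ and $345$, the ratios $\Delta_I/\Delta_{135}$ are
$$\begin{array}{llll}
235:\ x&134:\ y&125:\ a&145:\ b\\
356:\ r&136:\ s&156:\ h&\\
234:\ xy&126:\ as&456:\ br&\\
124:\ ay&346:\ ry&245:\ bx&236:\ sx
\end{array}$$
and, for $256$, $146$ and $246$ respectively,
$$N_1=hx+u,\qquad N_2=hy+u',\qquad N_3=yN_1+u'x=xN_2+uy,$$
where $u=ar$ and $u'=bs$.

The replacements $1\to2$, $3\to2$, $3\to4$, $5\to4$, $1\to6$ and $5\to6$ multiply positive minors by at least $x$, $a$, $b$, $y$, $r$ and $s$, respectively. By (b), these six numbers are at most one. Every minor containing index 3 is then at most $\Delta_{135}$. Some triple of $\mathcal S$ contains 3, so $\Delta_{135}=1$.

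With $\Delta_{135}=1$ fixed, feasibility means that the seven variables lie in $[0,1]$ and $N_1,N_2,N_3\le1$. The function $F$ is strictly increasing in each variable. It is strictly convex along two kinds of path:

- a path that multiplies one positive variable by $e^t$ and another by $e^{-t}$;
- a non-constant path on which all minors are affine.

No such path through the maximizer can be feasible in both directions.

The first kind gives $\max(a,r)=\max(b,s)=1$. When we vary $u$ or $u'$, we keep a factor equal to one fixed. All minors are then jointly affine in each of the pairs $(x,u)$, $(h,u)$ and $(h,u')$. We show that we may assume
$$N_1=N_2=N_3=1.\tag{11}$$

*Case $h>0$.* Here $u,u'<1$. If $h=1$, then $x,y<1$ and $N_3\le x+y-xy<1$. We could then vary $(x,u)$ with $N_1$ fixed. Hence $h<1$.

Varying $(h,u)$ with $N_1$ fixed also fixes $N_3$, so we must have $N_2=1$. Symmetrically, $N_1=1$. Now $y+u'x=N_3\le hy+u'$ implies $x<1$. Varying $(x,u)$ with $N_1$ fixed shows that $N_3=1$.

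*Case $h=0$.* The bounds on $N_1$ and $N_2$ hold automatically, and $N_3=ary+bsx$. By paths of the first kind, at most one of $a,r,y$ and at most one of $b,s,x$ is below one. Both products are positive and their sum is at most one, so exactly one variable in each group is below one. By monotonicity, these two variables sum to one.

Varying them with their sum fixed makes all minors affine, unless the pair is $(y,x)$, $(r,b)$ or $(a,s)$. Rotating the labels by two positions permutes these three pairs. We may thus assume that the pair is $(y,x)$, which gives $u=u'=1$ and (11).

### Step 6: Random rounding

From (11) we obtain
$$uy=1-x,\qquad u'x=1-y,\qquad hxy=x+y-1,\qquad uu'=1-h.$$
Put $k=(1-x)(1-y)=(1-h)xy>0$.

Take independent Bernoulli variables $\tilde u,\tilde u'$ with means $u,u'$, and put $\tilde h=1-\tilde u\tilde u'$. If $\tilde h=1$, put $(\tilde x,\tilde y)=(1-\tilde u,1-\tilde u')$. If $\tilde h=0$, let $(\tilde x,\tilde y)$ be $(1,0)$ with probability $(1+x-y)/2$, and $(0,1)$ otherwise.

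Every outcome satisfies (11), so it is feasible. Direct calculation gives
$$\mathbb E\tilde x=x-hk/2,\qquad\mathbb E\tilde y=y-hk/2,\qquad\mathbb E\tilde x\tilde y=h^2xy.$$
We compare $\mathbb E\tilde\Delta_I^2$ with $\Delta_I^2$.

Each of the six minors $235,134,124,346,245,236$ is one of $x$, $y$, $uy=1-x$ and $u'x=1-y$. Since $x+y\ge1$, both $x(1-x)$ and $y(1-y)$ are at least $k$. Each of these six squared minors therefore gains at least $k-hk/2\ge k/2$.

For minor $234$, note that
$$(2-h)xy=xy+k\le1\le1+(1-h)^3=(2-h)(1-h+h^2).$$
Its square therefore loses $xy(xy-h^2)\le xy(1-h)=k$.

Every other minor is one of $0,1,u,u',uu',h$. These are rounded without bias, so their expected squares do not decrease.

Each of the six gaining triples has two indices in $\{2,3,4\}$, and each of the indices $1,5,6$ occurs in two of them. By (6), their products $w_I$ sum to more than
$$8w_{234}(w_1+w_5+w_6)>2w_{234}.$$
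The total gain thus exceeds $kw_{234}$, which bounds the loss. Hence $\mathbb E\tilde F>F$, contradicting maximality. All cases are excluded, so $F\le16/243$. ∎

## Appendix B: Proof of Theorem 2

### The exponential family

The function $s$ in (4) is non-decreasing, and $s(y)/y$ is non-increasing. Choose $\psi$ with $\psi'(y)=-\int_y^\infty s(t)^{-2}dt$. Then $\psi''$ is non-increasing and $y^2\psi''$ is non-decreasing. Thus $\psi'$ is concave. Also $y\psi'$ is convex, because it is continuously differentiable and, piecewise, $(y\psi')''=(y^2\psi'')'/y$.

For fixed $\lambda>0$, consider the densities
$$f_\theta(y)=\exp\{\lambda[\theta y-\psi(y)-b_\lambda(\theta)]\},\qquad y>0,\ \theta<0,$$
where $b_\lambda$ normalizes them. This is an exponential family with known $a(\phi)=1/\lambda$. For $y\ge e^{-1}$ the density is proportional to $y^\lambda e^{\lambda\theta y}$, and the mean ranges over $(0,\infty)$. Let $g_\lambda$ be the canonical link.

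### The link conditions

Let $\kappa_1,\kappa_2,\kappa_3$ be the first three cumulants of $f=f_\theta$. Since $g_\lambda'=1/b_\lambda''$ and $g_\lambda''=-b_\lambda'''/(b_\lambda'')^3$, conditions (1) amount to
$$\kappa_3\ge0,\qquad\kappa_1\kappa_3\le2\kappa_2^2.$$

The polynomial
$$q(y)=(y-\kappa_1)^2-\frac{\kappa_3}{\kappa_2}(y-\kappa_1)-\kappa_2$$
is orthogonal to $1$ and $y$ under $f$. It therefore has two simple roots in $(0,\infty)$, and $q(0)>0$. For convex $H$ we have $\mathbb E[qH]\ge0$, as is seen by subtracting from $H$ its linear interpolant at those roots.

Now $(\log f)'=\lambda(\theta-\psi')$ is convex and $y(\log f)'$ is concave. Integration by parts gives
$$0\le\int_0^\infty qf'\,dy=-q(0)f(0+)+\frac{\kappa_3}{\kappa_2},\qquad 0\ge\int_0^\infty yqf'\,dy=-2\kappa_2+\frac{\kappa_1\kappa_3}{\kappa_2}.$$
This proves (1) for all $\mu>0$ and all $\lambda>0$.

### The efficiencies

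Convergence of $L^\lambda$ norms to the supremum norm gives
$$b_\lambda(\theta)\to\psi^*(\theta)=\max_{y\ge0}\{\theta y-\psi(y)\}\qquad(\lambda\to\infty).$$
On $(\psi'(0),0)$ the limit is twice continuously differentiable. It satisfies $(\psi^*)'(\psi'(\mu))=\mu$ and $(\psi^*)''(\psi'(\mu))=s(\mu)^2$.

Both $b_\lambda$ and $b_\lambda'$ are convex, the latter because $\kappa_3\ge0$. When convex functions converge to a differentiable limit, their derivatives converge locally uniformly. Applying this twice gives $1/g_\lambda'(\mu)\to s(\mu)^2$, uniformly on compact subsets of $(0,\infty)$.

Fix $T$, let $\lambda\to\infty$, and then let $\beta_1\downarrow0$. After a fixed linear change of parameters, the function $v$ in (2) converges to $v_T$ in (5), uniformly on $[0,1]$.

By (1) and Theorems 1 and 2 of [9], each of these models has a best three-point design of the form $\{0,x,1\}$. Since
$$\det\bigl(v_T(0),v_T(x),v_T(1)\bigr)=\frac{-x\log x}{s(x)}\le1,$$
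all minors are at most $1+o(1)$. Hence every three-point design has $|M|\le1/27+o(1)$. By Cauchy-Binet, every four-point design has $|M|\le1/16+o(1)$.

At the three interior stimuli of Table 1, $v_T$ equals
$$(1-e^{-T},\,1,\,1/T),\qquad\bigl(2e^{-T/2}(1-e^{-T/2}),\,1,\,2/T\bigr),\qquad\bigl((e-1)A,\,1,\,1\bigr).$$
The determinant of that design therefore tends to $16/243$ as $T\to\infty$. Choose $T$ large, then $\beta_1$ small, and then $\lambda$ large. The ratios $(1/27)/(16/243)=9/16$ and $(1/16)/(16/243)=243/256$ give both claims. ∎

## Appendix C: Proof of Theorem 3

### Information about the dispersion

A Tweedie response $Y$ is a sum of $N\sim\text{Poisson}(\nu)$ independent gamma variables with shape $\alpha$ and scale $\tau$ [10], where
$$\alpha=\frac{2-p}{p-1},\qquad\nu=\frac{\mu^{2-p}}{(2-p)\phi},\qquad\tau=(p-1)\phi\mu^{p-1}.$$
If $N$ were observed, the score for $\log\phi$ would be $(\nu-N)+(Y/\tau-\alpha N)$, with variance $(1+\alpha)\nu$. The actual score is its conditional expectation,
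$$S=\nu+Y/\tau-(1+\alpha)\mathbb E(N\mid Y).$$
Its variance $J_\alpha(\nu)$ depends only on $\alpha$ and $\nu$. We need three facts:
$$J_\alpha(\nu)\le(1+\alpha)\nu,\qquad\lim_{\nu\to\infty}J_\alpha(\nu)=\tfrac12,\qquad\lim_{\alpha\to\infty}J_\alpha(1)=\infty.\tag{12}$$
The first holds because conditioning does not increase variance.

For the second, we use Wright's expansion [14]. For fixed $\alpha>0$ and real $\rho$, as $z\to\infty$,
$$W_\rho(z):=\sum_{n\ge0}\frac{z^n}{n!\,\Gamma(\alpha n+\rho)}=\frac{Z^{1/2-\rho}e^{(1+1/\alpha)Z}}{\sqrt{2\pi(1+\alpha)}}\Bigl(1+\frac{C_{\alpha,\rho}}Z+O(Z^{-2})\Bigr),$$
where $Z=(\alpha z)^{1/(1+\alpha)}$. For $Y>0$ and $z=\nu(Y/\tau)^\alpha$, it gives
$$\mathbb E(N\mid Y)=\frac{zW_\alpha(z)}{W_0(z)}=\frac Z\alpha+r(Z),$$
where $r$ has a finite limit at infinity. The ratio is continuous and tends to one as $z\downarrow0$, so $r$ is bounded. Setting $r(0)=0$ covers $Y=0$.

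With $R=Y/\mu$ we have $Z=\alpha\nu R^{\alpha/(1+\alpha)}$, and
$$S=\nu d(R)-(1+\alpha)r(Z),\qquad d(R)=1+\alpha R-(1+\alpha)R^{\alpha/(1+\alpha)}.$$
Here $d(1)=d'(1)=0$, $d''(1)=\alpha/(1+\alpha)$, and $0\le d(R)\le C(R-1)^2$ for a constant $C$.

As $\nu\to\infty$, $\sqrt\nu(R-1)$ tends in distribution to a centered normal variable with variance $(1+\alpha)/\alpha$, and each of its moments stays bounded. Thus $\nu d(R)$ tends to $\chi_1^2/2$, with convergence of variances. The term $r(Z)$ tends to a constant in mean square. This proves the second fact.

For the third, let $\chi=\mathbb Ee^{\mathrm itY}=\exp\{\nu[(1-\mathrm it\tau)^{-\alpha}-1]\}$. For fixed $t$, the Cauchy-Schwarz inequality gives
$$\left|\frac{\partial\chi}{\partial\log\phi}\right|^2\le J_\alpha(\nu)\,(1-|\chi|^2).$$
Evaluate this at $\nu=1$ and $t=2\pi/(\alpha\tau)$. As $\alpha\to\infty$, $\zeta=(1-2\pi\mathrm i/\alpha)^{-\alpha}$ tends to one. Hence $\chi\to1$, while
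$$\frac{\partial\chi}{\partial\log\phi}=\chi\left[1-\zeta+\frac{2\pi\mathrm i\,\zeta}{1-2\pi\mathrm i/\alpha}\right]\to2\pi\mathrm i.$$
This completes the proof of (12). Its first two parts show that the information depends on the mean for every $p\in(1,2)$.

### The efficiencies

Fix $\alpha$, and take $\phi=1/(2-p)$ and $\mu(x)=x$. Then $j(x)=J_\alpha(x^{2-p})$. By (12), $j$ is bounded, and $j\le1$ outside some interval $[c_0,c_1]\subset(0,\infty)$.

For stimuli $x_1<x_2<x_3$ in $[1/U,U]$, the squared determinant in (3) is $\Delta^2=(x_1x_2x_3)^{-p}H^2$, where
$$0\le H=x_1x_2\log\frac{x_2}{x_1}-x_1x_3\log\frac{x_3}{x_1}+x_2x_3\log\frac{x_3}{x_2}\le x_2x_3\log\frac{x_3}{x_2}.$$
The stimuli $(1/U,U/e,U)$ show that $|M(\xi_3)|$ is at least a positive constant times $U^{4-p}$ for large $U$. Every three-point design falls under one of the following cases.

- If $x_1\ge c_0$, then $\Delta^2=O(U^{4-2p}\log^2U)$.
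- If $x_2\le c_1$, then $\Delta^2=O(U^2\log^2U)$.
- Otherwise $j\le1$ at all three stimuli.

The first two bounds are $o(U^{4-p})$, uniformly in the stimuli. For large $U$, every three-point design therefore has $D\le|M(\xi_3)|$.

Now give weight $1/4$ to $x=1$ and to each stimulus of $\xi_3$. This design has $D\ge\frac{27}{256}J_\alpha(1)|M(\xi_3)|$. Every three-point design thus satisfies
$$\mathrm{eff}_{\beta,\phi}\le\left(\frac{256}{27\,J_\alpha(1)}\right)^{1/4}.$$
By (12), this is below $\varepsilon$ if $\alpha$ was chosen large enough. ∎
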